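# OPTIMAL ACCURACY EXPONENTS FOR DISTRIBUTIONALLY ROBUST LINEAR FRACTIONAL PROGRAMMING NEED NOT BE HALF-INTEGERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Mehrotra solve distributionally robust linear fractional programs with $K$ scenarios using $O(\epsilon^{-K/2})$ second order cone programs, paying a factor $\epsilon^{-1/2}$ for each branching variable. We ask whether the optimal cost also comes in such factors, and show that it does not. We fix $K$ and the ambiguity set, and consider deterministic algorithms that access the feasible polytope through convex subproblems. Under one moment constraint in general position, $\epsilon^{-\alpha_K+o(1)}$ subproblems are necessary and sufficient. The constants $\alpha_d$ come from an extremal problem on matrices of rank $d$. They satisfy $\alpha_2=1/2$, $1/2<\alpha_d\le d/(d+2)$ for $d\ge3$, and $\alpha_d\to1$. We also express in these constants the optimal exponent for every total variation ball, other than the whole simplex, around a positive distribution. The upper bounds come from a branch and bound algorithm that shares dual multipliers between nodes. The lower bounds use no complexity-theoretic hypothesis. The numerical value of $\alpha_d$ remains open for $d\ge3$.

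**Key words.** Distributionally robust optimization, linear fractional programming, branch and bound, oracle complexity, point-hyperplane configurations

**AMS subject classifications.** 90C26, 90C32, 90C60

## 1. Introduction

Consider the problem

$$
\vartheta^*:=\min_{x\in\mathcal X}\psi(x),\qquad \psi(x):=\sigma(r(x)),\qquad \sigma(\gamma):=\max_{p\in\mathcal P}p^T\gamma,\qquad r_k(x):=\frac{u_k(x)}{z_k(x)},\tag{1.1}
$$

where

- (A1) $\mathcal X$ is a non-empty polytope in $\mathbb R^n$.
- (A2) For $k\in[K]$, the functions $u_k,z_k$ are affine, with $1\le z_k\le2$ and $0\le u_k\le z_k$ on $\mathcal X$.
- (A3) The number $K\ge2$ and the polytope $\mathcal P$ in the probability simplex $\mathcal S_K$ are fixed.

Assumption (A2) sets the scale of the tolerance $\epsilon$. Constants may depend on $K$ and $\mathcal P$, but not on the instance or on $\epsilon$. We treat two of the ambiguity sets considered by Kim and Mehrotra [13].

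- **One moment constraint.** Let $\mu\in\mathbb R^K$ have entries of both signs and no zero entry, and let
$$\mathcal P=\{p\in\mathcal S_K\mid \mu^Tp=0\}\quad\text{or}\quad\mathcal P=\{p\in\mathcal S_K\mid \mu^Tp\le0\}.\tag{1.2}$$
- **Total variation balls.** Let $p^*\in\mathcal S_K$ be positive, let $0\le\Delta<1-\min_kp_k^*$, and let
$$\mathcal P=\{p\in\mathcal S_K\mid \tfrac12\|p-p^*\|_1\le\Delta\},\qquad b:=\min\{|B| : B\subseteq[K],\ p^*(B)>\Delta\}.\tag{1.3}$$
Then $1\le b\le K-1$. Larger radii give $\mathcal P=\mathcal S_K$, for which (1.1) is quasiconvex.

We measure cost by counting subproblems. In a *convex subproblem*, the algorithm chooses a lower semicontinuous function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with convex sublevel sets. It receives a minimizer $\bar x$ of $g$ over $\mathcal X$. It also receives a closed halfspace that contains $\mathcal X$ and on which $g\ge g(\bar x)$, whenever such a halfspace exists.

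This model covers linear programs (LPs) and the second order cone programs of [13], including auxiliary variables and the Charnes–Cooper transformation [6]. For an LP, the halfspace is the dual aggregation of the constraints of $\mathcal X$. The remaining dual multipliers are found by solving the LP again with this halfspace in place of $\mathcal X$.

An algorithm knows $u$, $z$ and $\mathcal P$, and sees $\mathcal X$ only through convex subproblems. Let $T_{\mathcal P}(\epsilon)$ be the least worst-case number of subproblems with which a deterministic algorithm finds $x\in\mathcal X$ with $\psi(x)\le\vartheta^*+\epsilon$.

### 1.1. Contributions

Theorem 5.2 of [13] gives $T_{\mathcal P}(\epsilon)=O(\epsilon^{-K/2})$. Branching on a variable costs $\epsilon^{-1/2}$ with a second order approximation and $\epsilon^{-1}$ with a first order one. One might therefore expect the optimal exponent to be a multiple of $1/2$, determined by the best choice of branching variables. We show that it is determined by the following quantity instead.

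Call a square matrix $A$ *ordered* if $A_{ij}\ge0$ for $i<j$ and $A_{ij}\le0$ for $i>j$. Call it an *$h$-staircase* if, in addition, $|A_{ij}|\le1$ and $|A_{ii}|\ge h$ for all $i,j$. Let $W_d(h)$ be the largest order of an $h$-staircase of rank at most $d$, and put

$$
\beta_d:=\lim_{h\to0}\frac{\log W_d(h)}{\log(1/h)},\qquad \alpha_d:=\frac{\beta_d}{1+\beta_d}.\tag{1.4}
$$

**THEOREM 1.1.** *Under (A1)–(A3), we have $T_{\mathcal P}(\epsilon)=\epsilon^{-e+o(1)}$ as $\epsilon\to0$, where*

$$
e=\alpha_K\ \text{ for (1.2)},\qquad\qquad e=\frac{K-1-b}{2}+\alpha_{b+1}\ \text{ for (1.3)}.
$$

*The upper bound uses only LPs. For explicit rational data and any fixed $\eta>0$, the total running time is at most $\epsilon^{-e-\eta}$ times a polynomial in the input size.*

**THEOREM 1.2.** *The limit in (1.4) exists, and $\alpha_d$ is non-decreasing in $d$. Moreover,*

$$
\alpha_2=\frac12,\qquad 0.5009<\alpha_d\le\frac d{d+2}\quad(d\ge3),\qquad \alpha_d\ge1-O(d^{-1/3}).
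$$

Thus $2e$ is not an integer for (1.2) with $K\ge3$, nor for (1.3) with $\Delta\ge\max_kp_k^*$. For (1.2), the exponent stays below $1$ for every $K$.

As an example, take three equally likely scenarios and $\Delta=1/3$. The bound of [13] is $O(\epsilon^{-3/2})$. Any approximation by convex pieces chosen independently of $\mathcal X$ needs $\Omega(\epsilon^{-1})$ pieces (Proposition 6.2). The optimal exponent is $\alpha_3\in(1/2,3/5]$.

The algorithm and the lower bound lead to two different classes of matrices. Surviving branch and bound nodes produce a staircase, which has a margin only on its diagonal. Hard instances require a margin in every off-diagonal entry. The main step, Theorem 3.5, shows that the stronger requirement does not change the exponent.

### 1.2. Organization of this Paper

Section 2 discusses earlier work, and Section 3 studies staircases. Section 4 presents an algorithm for a one-parameter problem. Section 5 analyzes it and prepares the lower bound. Section 6 proves Theorem 1.1 and gives a consequence for Wasserstein balls. The estimates of $\beta_d$ are proved in Appendix A.

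## 2. Literature Review

We first discuss algorithms and then the geometry behind (1.4).

### 2.1. Fractional Programming

*Special cases.* A single ratio reduces to an LP [6], and a maximum of ratios can be minimized by a sequence of LPs [8]. Minimizing a sum of ratios is NP-hard [17], although approximation schemes exist when the number of ratios is fixed [9].

*Second order approximations.* A cost of $\epsilon^{-1/2}$ per concave direction appears in Vavasis's algorithm for indefinite quadratic programs [18]. Kim and Mehrotra [13] obtain it for (1.1) by writing products as differences of squares. Dey, Kim and Mehrotra [10] extend this approach to convex-concave ratios. Bose, Sinha and Mai [5] give mixed-integer second order cone formulations for related robust problems. We use the device of [13] for the term $(K-1-b)/2$ in Theorem 1.1.

*Dual information and lower bounds.* The reuse of multipliers obtained at fixed parameter values goes back to generalized Benders decomposition [12]. Our pruning test uses the sign information in such cuts. Our adversary argument is related to the midpoint lemma of Lubin, Vielma and Zadik [16].

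### 2.2. Point-Hyperplane Configurations

A staircase of rank three describes a sequence of points and lines in the plane, where each line separates the earlier points from the later ones. An unordered relative is the minimal distance problem. It asks for many incident point-line pairs in the unit square, with each point at distance at least $h$ from all the other lines. Cohen, Pohoata and Zakharov [7] bound their number by $h^{-3/2-o(1)}$. Logunov and Zakharov [15] construct $h^{-1-c}$ such pairs by a self-affine recursion, with no ordering imposed.

Ordered configurations are related to vertical curves in the Heisenberg group, whose dimension can differ from that of a smooth vertical curve [14, 2]. The ideas of accumulating area at many scales and of parabolic rescaling, used in Appendix A.2, come from these works and from [15]. All the estimates we need are proved below.

## 3. Staircase Matrices

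We use two elementary facts. First, if we select one row and one column of an ordered matrix from each of several disjoint index intervals, the resulting submatrix is ordered. Second, a matrix of rank at most $d$ with entries in $[-1,1]$ can be written as

$$A_{ij}=\lambda_i^Tw_j,\qquad \lambda_i,w_j\in[-1,1]^d.\tag{3.1}$$

To see this, express all rows in a row basis of maximal volume and apply Cramer's rule.

For an index interval $I$, write $\|A\|_I:=\max_{i,j\in I}|A_{ij}|$.

### 3.1. The Exponent

**PROPOSITION 3.1.** *We have $W_1(h)\le2$, and $W_d(h)=O(h^{-d/2})$ for $d\ge2$.*

*Proof.* See Appendix A.1. □

**LEMMA 3.2.** *Let $A$ be ordered with entries in $[-1,1]$. Suppose that every $h$-staircase submatrix of $A$ has order at most $m$. Then the indices can be partitioned into at most $m$ singletons and at most $m+1$ intervals $I$ with $\|A\|_I\le h$.*

*Proof.* Scan the indices from left to right, and close the current interval $I$ as soon as $\|A\|_I>h$. From each closed interval, select the row and column of an entry exceeding $h$ in absolute value. This gives an $h$-staircase, so at most $m$ intervals are closed. Detach the last index of each closed interval as a singleton. □

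**PROPOSITION 3.3.** *The limit in (1.4) exists.*

*Proof.* Let $h,h'\in(0,1)$, and apply Lemma 3.2 to an $hh'$-staircase of rank at most $d$. On each resulting interval, $A/h$ is an $h'$-staircase. Hence

$$W_d(hh')+1\le(W_d(h)+1)(W_d(h')+1).$$

Since $W_d$ is finite and monotone, Fekete's lemma applies. □

**PROPOSITION 3.4.** *We have $\beta_2\ge1$, $\ \beta_3\ge\log4/\log(4/1.005)$, and $\beta_d=\Omega(d^{1/3})$.*

*Proof.* See Appendix A.2. □

Since $W_d\le W_{d+1}$, Propositions 3.1, 3.3 and 3.4 prove Theorem 1.2.

### 3.2. Uniform Margins

**THEOREM 3.5.** *Fix $d\ge2$. For all small $h>0$, there is a matrix $A'$ of rank at most $d$ and order at least $h^{-\beta_d+o(1)}$, with entries in $[-1,1]$, such that*

$$\operatorname{sgn}(j-i)\,A'_{ij}\ge h\qquad\text{for all }i\ne j.$$

*Proof.* We show that an extremal staircase has many diagonal blocks that are far from having rank $d-1$. We then average over these blocks.

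Put $\beta:=\beta_d$. Since $\beta_1=0<\beta$, we may decrease $d$ and assume that $\beta_{d-1}<\beta$. Fix $\beta'\in(\beta_{d-1},\beta)$ and $\rho\in(0,1/2)$ with

$$2W_{d-1}(\rho)+1\le\rho^{-\beta'}.$$

There is $c>0$ such that every $\rho$-staircase whose $d\times d$ minors are all below $c$ in absolute value has order at most $W_{d-1}(\rho)$. Otherwise, compactness would give a $\rho$-staircase of order $W_{d-1}(\rho)+1$ and rank at most $d-1$.

Let $J$ be large. Take a $2\rho^J$-staircase $A$ of rank at most $d$ and order $N=\rho^{-J\beta+o(J)}$. We partition its indices recursively, starting with $[N]$ as the only block of level $0$. A block $I$ of level $j$ satisfies $\|A\|_I\le\rho^j$. Lemma 3.2, applied to $\rho^{-j}A_{I\times I}$ with threshold $\rho$, splits it into singletons and blocks of level $j+1$. Detached singletons are not processed further. There are no non-empty blocks of level $J$.

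Call a block $I$ of level $j$ *full* if $A_{I\times I}$ has a $d\times d$ minor of absolute value at least $c\rho^{jd}$. A full block splits into at most $C:=2W_d(\rho)+1$ pieces. Any other block splits into at most $\rho^{-\beta'}$ pieces.

Let $n_j$ be the number of pieces after $j$ steps, including all detached singletons. Let $f_j$ be the number of full blocks of level $j$. Then $n_0=1$, $n_J=N$ and $n_{j+1}\le\rho^{-\beta'}n_j+Cf_j$. Therefore

$$N\le\rho^{-J\beta'}+C\sum_{j<J}\rho^{-(J-j)\beta'}f_j.$$

Since $\beta'<\beta$, some $j<J$ satisfies

$$f_j\ge\rho^{-J\beta+(J-j)\beta'+o(J)}.\tag{3.2}$$

On the other hand, each full block contains an entry of absolute value at least $(c/d!)^{1/d}\rho^j$. Selecting these entries gives

$$f_j\le W_d\big((c/d!)^{1/d}\rho^j\big)\le\rho^{-j\beta-o(J)}.$$

Comparison with (3.2) yields $(J-j)(\beta-\beta')=o(J)$. Hence $f_j\ge\rho^{-J\beta+o(J)}$.

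Now use (3.1). For the $a$-th full block of level $j$, write the submatrix with the large determinant as $\Lambda_aZ_a$. Here the rows of $\Lambda_a$ are $d$ of the vectors $\lambda_i$, and the columns of $Z_a$ are $d$ of the vectors $w_i$. Both determinants are at most $d!$ in absolute value, so

$$c\rho^{jd}/d!\le|\det Z_a|\le d!.$$

We can thus keep an $\Omega(1/J)$ fraction of these blocks on which the values $|\det Z_a|$ agree within a factor of two. Any two retained blocks $a,a'$ then satisfy

$$|\det(\Lambda_aZ_{a'})|\ge c\rho^{jd}/2.$$

So $\Lambda_aZ_{a'}$ has an entry of absolute value $\Omega(\rho^j)$. If $a\ne a'$, each of its entries is zero or has the sign of $a'-a$.

Let $A'_{aa'}$ be the average of the entries of $\Lambda_aZ_{a'}$. This is the inner product of the average row of $\Lambda_a$ and the average column of $Z_{a'}$, so $A'$ has rank at most $d$. Its entries lie in $[-1,1]$. For $a\ne a'$ we have $\operatorname{sgn}(a'-a)A'_{aa'}\ge c'\rho^J$, with $c'>0$ independent of $J$. Finally, take the largest $J$ with $c'\rho^J\ge h$. □

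## 4. Adaptive Branch and Bound Algorithm

### 4.1. One-Parameter Problem

Let $\mathcal Y$ be a polytope. Let $v,w:\mathcal Y\to\mathbb R^d$ be affine, with $\|w(y)\|_\infty\le1$ on $\mathcal Y$. Define

$$F(t):=\min_{y\in\mathcal Y}\ \max_{k\in[d]}\ \big(v_k(y)-t\,w_k(y)\big),\qquad t\in[0,1].\tag{4.1}$$

The task is either to find $t$ with $F(t)\le\epsilon$, together with a minimizer $y$, or to conclude that $F>0$ on $[0,1]$.

Evaluating $F(t)$ is an LP. If $\mathcal Y$ is empty, the first evaluation settles the task. Otherwise, the dual solution is a vector $\lambda\in\mathcal S_d$ with

$$\lambda^T(v(y)-t\,w(y))\ge F(t)\qquad\text{for all }y\in\mathcal Y.\tag{4.2}$$

### 4.2. Pruning Test

Suppose that the active intervals are $[t_i,t_i+\delta]$ for $i\in[M]$, listed from left to right. Let $\lambda_i$ be the multiplier at $t_i$. To interval $j$ we associate the following system in the variable $w\in[-1,1]^d$:

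$$\lambda_j^Tw\ge\epsilon/\delta,\qquad \lambda_i^Tw\ge0\quad(i\in D_j,\ i<j),\qquad \lambda_i^Tw\le0\quad(i\in D_j,\ i>j).\tag{4.3}$$

The interval is discarded if (4.3) is infeasible. This system has $d$ variables and does not involve $\mathcal Y$.

With $D_j=[M]$, the surviving intervals directly give an $(\epsilon/\delta)$-staircase. However, the tests then take time quadratic in $M$. We therefore use smaller sets $D_j$.

Fix an integer $Q\ge2$. Build a tree of depth at most $\lceil\log_QM\rceil$ with root $[M]$ and singleton leaves, in which every internal node is split into at most $Q$ index intervals. For each node $I$, choose $S_I\subseteq I$ with $|S_I|\le d$ such that

$$\lambda_i=\sum_{s\in S_I}c_{is}\lambda_s,\qquad \sum_{s\in S_I}|c_{is}|\le2^d\qquad(i\in I).\tag{4.4}$$

Such a set is an approximate barycentric spanner [3]. To find one, repeatedly select the vector farthest from the span of those already selected. Back substitution bounds the $l$-th coefficient by $2^{d-l}$.

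Let $D_j$ be the union of the sets $S_{I'}$, where $I'$ ranges over the children of all nodes containing $j$. Then $|D_j|=O(Qd\log M)$.

### 4.3. Main Loop

**Algorithm 4.1.**

1. Set $\delta\leftarrow1$, and let $[0,1]$ be the only active interval.
2. Evaluate $F$ and a multiplier at the left endpoint of every active interval. If some value is at most $\epsilon$, return that endpoint and its minimizer.
3. Construct the sets $D_j$. Discard every interval for which (4.3) is infeasible.
4. If no interval remains, report that $F>0$. Otherwise bisect all remaining intervals, set $\delta\leftarrow\delta/2$, and go to Step 2.

## 5. Convergence Analysis

### 5.1. Upper Bound

**THEOREM 5.1.** *Algorithm 4.1 is correct. For every $\eta>0$, there is $Q=Q(d,\eta)$ for which it performs $O(\epsilon^{-\alpha_d-\eta})$ evaluations of $F$ and tests (4.3).*

*Proof.* Suppose that $F(s)\le0$, so that $v(y)\le s\,w(y)$ for some $y\in\mathcal Y$. If Step 2 does not return, then (4.2) gives

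$$(s-t_i)\,\lambda_i^Tw(y)>\epsilon\qquad\text{for all }i.$$

Thus $w(y)$ solves (4.3) for an interval containing $s$, and this interval survives. This proves correctness. No interval survives when $\delta<\epsilon$, so there are $O(\log(1/\epsilon))$ rounds.

Now fix a round, and choose a solution $w_j$ of (4.3) for each survivor $j$. For a tree node $I$, let

$$\tau_I:=\max\{|\lambda_i^Tw_j| : i,j\in I,\ j\text{ survives}\},$$

with $\tau_I=0$ if $I$ contains no survivor. At the root, $\tau_I\le1$. At a surviving leaf, $\tau_I\ge\epsilon/\delta$.

Let $\tau_I>0$ and $\xi\in(0,1]$. Consider the children $I'$ of $I$ with $\tau_{I'}\ge\xi\tau_I$. By (4.4), each contains a survivor $j(I')$ and an index $i(I')\in S_{I'}$ with

$$|\lambda_{i(I')}^Tw_{j(I')}|\ge2^{-d}\xi\tau_I.$$

For any two such children $I',I''$, we have $i(I')\in D_{j(I'')}$. Hence the matrix with entries $\lambda_{i(I')}^Tw_{j(I'')}/\tau_I$ is a $2^{-d}\xi$-staircase. There are therefore at most $W_d(2^{-d}\xi)$ such children.

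Fix $\beta>\beta_d$. Grouping the children of $I$ dyadically gives

$$\sum_{I'\text{ child of }I}\tau_{I'}^\beta\le C\tau_I^\beta,\qquad C:=\sum_{l\ge0}2^{-l\beta}W_d(2^{-d-l-1})<\infty.$$

The constant $C$ does not depend on $Q$. Given $\eta'>0$, choose $Q\ge C^{1/\eta'}$. Iterating down the tree bounds the number of survivors by $CM^{\eta'}(\delta/\epsilon)^\beta$. In a round with survivors we have $M\le1/\delta\le1/\epsilon$, so their number is at most

$$C\epsilon^{-\eta'}\min\{1/\delta,\ (\delta/\epsilon)^\beta\}\le C\epsilon^{-\eta'-\beta/(1+\beta)}.$$

Sum over the rounds, and take $\beta-\beta_d$ and $\eta'$ sufficiently small. □

### 5.2. Lower Bound

We first convert Theorem 3.5 into a statement about ratios.

**LEMMA 5.2.** *Let $\mu\in\mathbb R^d$ have entries of both signs and no zero entry. For all small $\epsilon>0$, there are $N=\epsilon^{-\alpha_d+o(1)}$ vectors $\zeta_1,\dots,\zeta_N\in[1,2]^d$, with equal last coordinates, that have the following property. Put $t_j:=j/N$ and*

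$$R_k(\omega):=\frac{\sum_j\omega_jt_j\zeta_{jk}}{\sum_j\omega_j\zeta_{jk}}\qquad(\omega\in\mathcal S_N).$$

*Then for all $\omega\in\mathcal S_N$ and $t\in\mathbb R$,*

$$\max_{k\in[d]}\ \mu_k\big(R_k(\omega)-t\big)\ge\epsilon\,(1-\|\omega\|_\infty).\tag{5.1}$$

*Proof.* Apply Theorem 3.5 with $h=\epsilon^{1/(1+\beta_d)}$, and factor the matrix as in (3.1). Normalize all vectors to Euclidean length one. The off-diagonal margin remains at least $h/d$.

Let $\rho>0$ be a small constant depending on $\mu$. Keep a constant fraction of the indices, so that the $\lambda_i$ lie in a set of diameter $\rho$ and so do the $w_i$. After renumbering, $\lambda_1^Tw_2>0>\lambda_2^Tw_1$, which gives $|\lambda_1^Tw_1|\le\rho$. After an orthogonal change of coordinates, we therefore have $w_i=e_1+O(\rho)$ and $\lambda_i=e_2+O(\rho)$ for all $i$.

Choose $p>0$ with $p^T\mu=0$. Choose an invertible matrix $E$ with $Ee_1=\mu$ and $E^Tp=e_2$. Replace $w_i$ by $Ew_i$ and $\lambda_i$ by $E^{-T}\lambda_i$, which preserves all inner products $\lambda_i^Tw_j$. For small $\rho$, the vectors $\lambda_i$ are now positive and bounded. After rescaling each $w_j$ by a factor close to $3/2$, we can write $w_{jk}=\mu_k\zeta_{jk}$ with $\zeta_j\in[1,2]^d$ and $\zeta_{jd}=3/2$.

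Keep the $\lambda$'s in odd positions and the $w$'s in even positions. This gives $\lambda_0,\dots,\lambda_N$ and $w_1,\dots,w_N$ such that, for a constant $c>0$,

$$\lambda_i^Tw_j\ge ch\quad(j>i),\qquad \lambda_i^Tw_j\le-ch\quad(j\le i).$$

Note that $h/\epsilon=h^{-\beta_d}=\epsilon^{-\alpha_d}$. By truncating the sequences, we may assume that $N\le c_0h/\epsilon$ for any fixed $c_0>0$, while still $N=\epsilon^{-\alpha_d+o(1)}$.

Given $t$, let $i$ be the number of indices $j$ with $t_j\le t$. At most one $t_j$ is at distance less than $1/(2N)$ from $t$. Hence

$$
\sum_k\Big(\lambda_{ik}\sum_j\omega_j\zeta_{jk}\Big)\mu_k(R_k(\omega)-t)=\sum_j\omega_j(t_j-t)\lambda_i^Tw_j\ge\frac{ch}{2N}(1-\|\omega\|_\infty).
$$

The weights in the large parentheses are positive and have bounded sum. For sufficiently small $c_0$, this gives (5.1). □

Our hard instances lie in $\mathbb R^{2K}$, with the numerators and denominators as coordinates. Let $\mathcal D\subset\mathbb R^{2K}$ be the polytope defined by the inequalities in (A2).

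**LEMMA 5.3.** *Let $N\ge2$. Suppose that $y_1,\dots,y_N\in\mathcal D$ satisfy $\psi(y_j)\le\theta$ for all $j$, and*

$$\psi\Big(\sum_j\omega_jy_j\Big)\ge\theta+4\epsilon\,(1-\|\omega\|_\infty)\qquad(\omega\in\mathcal S_N).$$

*Then $T_{\mathcal P}(\epsilon)\ge N/2$.*

*Proof.* Define

$$\mathcal X_0:=\operatorname{conv}\{(y_i+y_j)/2\mid i\ne j\},\qquad \mathcal X_j:=\operatorname{conv}(\mathcal X_0\cup\{y_j\}).$$

We have $\psi\ge\theta+2\epsilon$ on $\mathcal X_0$, whereas the optimum over each $\mathcal X_j$ with $j\ge1$ is at most $\theta$.

A convex set disjoint from $\mathcal X_0$ meets at most one $\mathcal X_j$. Indeed, suppose that it contains $sy_i+(1-s)x$ and $s'y_j+(1-s')x'$, where $i\ne j$ and $x,x'\in\mathcal X_0$. Then $s,s'>0$. Combining these two points with weights proportional to $s'$ and $s$ puts equal weight on $y_i$ and $y_j$. The resulting point lies in $\mathcal X_0$, a contradiction.

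Run a correct algorithm on $\mathcal X_0$. Each answer determines at most two convex sets disjoint from $\mathcal X_0$: the set $\{g<g(\bar x)\}$, and the complement of the returned halfspace. If these sets miss $\mathcal X_j$, the answer is also valid for $\mathcal X_j$.

After fewer than $N/2$ subproblems, all answers are thus valid for some $\mathcal X_j$ with $j\ge1$. The output belongs to $\mathcal X_0$, so it is not $\epsilon$-optimal for $\mathcal X_j$. □

## 6. Distributionally Robust Linear Fractional Programming

We now prove Theorem 1.1. For the upper bounds, it suffices to give a *level test*. Given $\theta\in[0,1]$, such a test either finds $x\in\mathcal X$ with $\psi(x)\le\theta+O(\epsilon)$ or concludes that $\vartheta^*>\theta$. Bisection on $\theta$ then uses $O(\log(1/\epsilon))$ tests.

For rational data, all LPs below have size polynomial in the input size and $\log(1/\epsilon)$, and so do their basic dual solutions. The running time bound therefore follows from Theorem 5.1 and the bound on $|D_j|$.

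### 6.1. Moment-based Ambiguity Sets

*Proof of Theorem 1.1 for (1.2).* LP duality gives

$$\sigma(\gamma)=\min_s\max_k(\gamma_k-s\mu_k),\tag{6.1}$$

where $s\in\mathbb R$ for the equality constraint and $s\ge0$ for the inequality constraint. If $\gamma\in[0,1]^K$, we may restrict to $|s|\le1/\min_k|\mu_k|$, because the maximum exceeds $1$ outside this range.

Thus $\psi(x)\le\theta$ holds exactly when some $s$ in a fixed interval satisfies

$$u_k(x)-\theta z_k(x)-s\mu_kz_k(x)\le0,\qquad k\in[K].$$

After an affine change of $s$ and division by a constant, this has the form (4.1) with $d=K$. Since $z_k\ge1$, a violation of $O(\epsilon)$ gives $\psi(x)\le\theta+O(\epsilon)$. Theorem 5.1 provides the level test.

For the lower bound, apply Lemma 5.2 and put $\kappa:=1/(2\|\mu\|_\infty)$. Let $y_j\in\mathcal D$ have denominators $\zeta_{jk}$ and ratios $1/2+\kappa\mu_kt_j$. Then $\psi(y_j)=1/2$. At the point $\sum_j\omega_jy_j$, the ratios are $1/2+\kappa\mu_kR_k(\omega)$. By (6.1) and (5.1),

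$$\psi\Big(\sum_j\omega_jy_j\Big)\ge\frac12+\kappa\epsilon(1-\|\omega\|_\infty).$$

Lemma 5.3, with tolerance $\kappa\epsilon/4$, completes the proof. □

### 6.2. Total Variation Ambiguity Sets

For (1.3), a distribution attaining $\sigma(\gamma)$ is obtained greedily. Up to $\Delta$ units of mass are removed from the coordinates in increasing order of $\gamma_k$ and placed on a largest coordinate. By the definition of $b$, this distribution vanishes on the first $b-1$ coordinates in that order.

*Proof of the upper bound for (1.3).* Raise the $b-1$ smallest coordinates of $\gamma$ to the value of the $b$-th smallest. The greedy distribution remains optimal, so $\sigma(\gamma)$ does not change. Hence $\psi(x)\le\theta$ holds exactly when there are $B\subset[K]$ with $|B|=b$ and $\gamma\in[0,1]^K$ such that

$$r(x)\le\gamma,\qquad\sigma(\gamma)\le\theta,\qquad \gamma\text{ takes a common value }\gamma_B\text{ on }B.\tag{6.2}$$

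Enumerate the sets $B$. For each, choose $m\notin B$ and let $S:=[K]\setminus(B\cup\{m\})$, so that $|S|=K-1-b$.

Apply the Charnes–Cooper transformation $x\mapsto(x,1)/z_m(x)$. The functions $\hat u_k:=u_k/z_m$ and $\hat z_k:=z_k/z_m\in[1/2,2]$ become linear. The constraint $r_m\le\gamma_m$ also becomes linear, and $\sigma(\gamma)\le\theta$ is polyhedral.

For $k\in S$, we follow [13] and write $r_k\le\gamma_k$ as

$$\hat u_k+\Big(\frac{\gamma_k-\hat z_k}2\Big)^2\le\Big(\frac{\gamma_k+\hat z_k}2\Big)^2.$$

Divide the range of $(\gamma_k+\hat z_k)/2$ into $O(\epsilon^{-1/2})$ intervals of length at most $\sqrt\epsilon$. On each interval, replace the square on the right by its chord. Replace the square on the left by a polyhedral underestimator with error at most $\epsilon$. Appendix A.3 recalls one of size $O(\log(1/\epsilon))$.

We obtain $O(\epsilon^{-|S|/2})$ polytopes $\mathcal Y$. Together they relax, with error $O(\epsilon)$, all constraints of (6.2) except $r_k\le\gamma_B$ for $k\in B$. These last constraints hold exactly when some $t\in[0,1]$ satisfies

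$$\hat u_k-t\hat z_k\le0\quad(k\in B),\qquad -\gamma_B+t\le0.$$

After division by two, this has the form (4.1) with $d=b+1$.

Run Algorithm 4.1 on each $\mathcal Y$. If every run reports $F>0$, then (6.2) is infeasible and $\vartheta^*>\theta$. Otherwise we obtain $x$ and $\gamma$ with $r(x)\le\gamma+O(\epsilon)\mathbf 1$ and $\sigma(\gamma)\le\theta$, so that $\psi(x)\le\theta+O(\epsilon)$. Theorem 5.1 gives the stated cost. □

*Proof of the lower bound for (1.3).* Choose $B$ with $|B|=b$ and $p^*(B)>\Delta$. Choose $m$ and $S$ as above. Let $\mathcal G$ consist of $B$ and the singletons $\{k\}$ with $k\in S$.

Let $\bar\gamma$ equal $1/4$ on $B$, $1/2$ on $S$, and $3/4$ at $m$. For $\gamma$ near $\bar\gamma$, the greedy rule gives

$$\sigma(\gamma)=q_m\gamma_m+\sum_{G\in\mathcal G}q_G\max_{k\in G}\gamma_k.\tag{6.3}$$

Here $q_m=p_m^*+\Delta$, $q_B=p^*(B)-\Delta$, and $q_{\{k\}}=p_k^*$ for $k\in S$. All these weights are positive.

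For each $G\in\mathcal G$, apply Lemma 5.2 with $d=|G|+1$ and $\mu=(1,\dots,1,-1)$. Index the first $|G|$ coordinates by $G$, and mark the resulting data with a superscript $G$. The last ratio equals $\bar t^G(\omega):=\sum_j\omega_jt_j^G$, because the last coordinates of the $\zeta_j^G$ are equal. In (5.1), take $t$ midway between $\bar t^G(\omega)$ and $\max_{k\in G}R_k^G(\omega)$. This gives

$$\max_{k\in G}R_k^G(\omega)-\bar t^G(\omega)\ge2\epsilon(1-\|\omega\|_\infty).\tag{6.4}$$

For each tuple $\mathbf j=(j_G)_{G\in\mathcal G}$, define a point $y_{\mathbf j}$ by

$$z_k=\zeta^G_{j_Gk},\quad r_k=\bar\gamma_k+\frac{\kappa\,t^G_{j_G}}{q_G}\quad(k\in G),\qquad\quad z_m=1,\quad r_m=\bar\gamma_m-\frac\kappa{q_m}\sum_Gt^G_{j_G}.$$

For a small constant $\kappa>0$, these points lie in $\mathcal D$, and (6.3) applies on their convex hull. In particular, $\psi(y_{\mathbf j})=\sigma(\bar\gamma)$.

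Let $\omega$ be a distribution on the tuples, with marginals $\omega^G$. By (6.3), (6.4) and the union bound,

$$\psi\Big(\sum_{\mathbf j}\omega_{\mathbf j}y_{\mathbf j}\Big)-\sigma(\bar\gamma)\ge2\kappa\epsilon\sum_G(1-\|\omega^G\|_\infty)\ge2\kappa\epsilon(1-\|\omega\|_\infty).$$

Since $\alpha_2=1/2$, there are $\epsilon^{-|S|/2-\alpha_{b+1}+o(1)}$ tuples. Lemma 5.3, with tolerance $\kappa\epsilon/2$, completes the proof. □

### 6.3. Wasserstein Ambiguity Sets

Let $(\ell_{ik})$ be a metric on the scenarios, and let $p^*>0$. The Wasserstein ball around $p^*$ first becomes the whole simplex at radius $\Delta^{\max}:=\max_m\sum_kp_k^*\ell_{km}$.

**COROLLARY 6.1.** *Suppose that this maximum is attained at a unique $m$. For all $\Delta<\Delta^{\max}$ sufficiently close to $\Delta^{\max}$, the Wasserstein ball $\mathcal P$ of radius $\Delta$ satisfies $T_{\mathcal P}(\epsilon)=\epsilon^{-\alpha_K+o(1)}$.*

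*Proof.* By the triangle inequality, the distance from $p$ to $p^*$ is at least $\Delta^{\max}-\sum_kp_k\ell_{km}$. Equality holds if $p_k\le p_k^*$ for all $k\ne m$, and hence on a neighborhood of the vertex $e_m$.

The distance is continuous and convex in $p$, and $e_m$ is its unique maximizer. For $\Delta$ close to $\Delta^{\max}$, all points outside the ball therefore lie in that neighborhood. Thus $\mathcal P=\{p\in\mathcal S_K\mid\mu^Tp\le0\}$ with $\mu_k=\Delta^{\max}-\Delta-\ell_{km}$. Here $\mu_m>0$ and all other entries are negative, so Theorem 1.1 applies. □

### 6.4. Comparison with Mixed Binary Formulations

A mixed binary convex approximation of the ratio constraints, such as that of [13, Section 3.3], replaces a sublevel set of $\psi$ by a union of convex sets. Enumerating the pieces of such an approximation cannot match Theorem 1.1 in general.

**PROPOSITION 6.2.** *In (1.3), let $K=3$, $p^*=(1/3,1/3,1/3)$ and $\Delta=1/3$. Suppose that a family of convex subsets of $\mathcal D$ covers $\{y\in\mathcal D\mid\psi(y)\le2/3\}$, and that $\psi\le2/3+\epsilon$ on each member. Then the family has $\Omega(1/\epsilon)$ members.*

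*Proof.* Here $\psi$ is $2/3$ of the largest ratio plus $1/3$ of the second largest. For $i\in[N]$, let $t_i=i/(3N)$, and let $\phi_i$ be the fractional part of $i\sqrt2$. Let $y_i$ have ratios $(t_i,t_i,1-t_i/2)$ and denominators $(1+\phi_i,2-\phi_i,1)$. Then $\psi(y_i)=2/3$.

Let $i\ne j$. At $(y_i+y_j)/2$, one of the first two ratios is at least

$$\frac{t_i+t_j}2+\frac{|t_i-t_j|\,|\phi_i-\phi_j|}8.$$

Since $\sqrt2$ is badly approximable, $|\phi_i-\phi_j|\ge c/|i-j|$ for an absolute constant $c>0$. Thus $\psi((y_i+y_j)/2)\ge2/3+c/(72N)$. If $N<c/(72\epsilon)$, no member of the family contains two of the points. □

## 7. Concluding Remarks

For the ambiguity sets (1.2) and (1.3), the optimal number of convex subproblems is governed by the staircase exponents. Algorithm 4.1 comes arbitrarily close to these exponents, although their values are not known.

The lower bounds apply to algorithms that access $\mathcal X$ through subproblems. They do not bound the running time of methods that manipulate an explicit constraint matrix in other ways. We have not tested the algorithm numerically.

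Three questions remain open. The first is the value of $\alpha_3\in(0.5009,0.6]$. The second is the order of $1-\alpha_d$, which lies between $2/(d+2)$ and $O(d^{-1/3})$. The third is the optimal exponent under two or more moment constraints, where the dual parameter no longer lies on a line.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

A staircase of rank one has no zero entries. Hence $A_{ii}A_{jj}=A_{ij}A_{ji}<0$ for $i\ne j$, and its order is at most two.

For $d\ge2$, we adapt Dudley's idea of viewing a convex set from a distance [11]. Use (3.1), and scale each $w_j$ up to the boundary of the cube. At least a $1/(4d)$ fraction of the indices have $w_j$ on a common facet and a common diagonal sign. Keep these indices, and identify the affine hull of the facet with $\mathbb R^{d-1}$. By reversing the order and negating the $\lambda_i$ if necessary, we may assume that the diagonal is positive.

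Let $C_j:=\operatorname{conv}\{w_1,\dots,w_j\}$ and $g:=h/\sqrt d$. We have $\lambda_j^Tw\le0$ on $C_{j-1}$ and $\lambda_j^Tw_j\ge h$. Thus $w_j$ is at distance at least $g$ from $C_{j-1}$. Choose a unit vector $\nu\in\mathbb R^{d-1}$ with $\nu^T(w_j-w)\ge g$ on $C_{j-1}$.

Consider the points $x=w_j+s\nu+x'$ with $1\le s\le2$, $x'\perp\nu$ and $\|x'\|_2^2\le g$. They satisfy

$$\operatorname{dist}(x,C_{j-1})\ge s+g,\qquad \operatorname{dist}(x,C_j)\le\sqrt{s^2+g}\le s+g/2.$$

These points lie in a fixed ball and have volume $\Omega(g^{(d-2)/2})$. The integral of $\operatorname{dist}(\cdot,C_j)$ over that ball therefore decreases by $\Omega(g^{d/2})$ at each step. It is non-negative and initially bounded, so there are $O(h^{-d/2})$ steps. □

### A.2. Proof of Proposition 3.4

**Rank two.** The matrix $A_{ij}=(j-i+1/2)/N$ is a $1/(2N)$-staircase of order $N$. Hence $\beta_2\ge1$.

**Rank three.** Let $q=1.005$ and $V_n:=201q^n$, so that $V_n-V_{n-1}=q^n$. Fix $J$. For $j\in[J]$, define

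$$a_j:=2^{-j}\sqrt{2q^j},\qquad f_j(x):=a_j\sin(4^jx),\qquad g_j(x):=a_j\cos(4^jx).$$

Put $f=\sum_jf_j$ and $g=\sum_jg_j$, and let

$$A(s,t):=V_J(t-s)+\int_s^t(f(x)-f(s))\,g'(x)\,dx.$$

If $H'=V_J+fg'$, then $A(s,t)=H(t)-f(s)g(t)+\big(f(s)g(s)-H(s)\big)$. Thus the kernel $A$ has rank at most three.

Let $\delta:=|t-s|\in[4^{-J},1]$, and choose $n\in\{0,\dots,J\}$ with $4^{-n-1}<\delta\le4^{-n}$. Put

$$c_j:=a_j\min\{1,4^j\delta\},\qquad X_{ij}:=\int_s^t(f_i(x)-f_i(s))\,g_j'(x)\,dx.$$

There are three cases.

- If $j\le n$, then $|X_{ij}|\le2c_ic_j$ by direct estimation.
- If $i\le n$, the same bound follows from $X_{ij}=\int_s^t(g_j(t)-g_j(x))f_i'(x)\,dx$.
- If $i,j>n$, write
$$X_{ij}=-a_ia_j4^j\int_s^t\sin(4^ix)\sin(4^jx)\,dx-f_i(s)\big(g_j(t)-g_j(s)\big).$$
For $i\ne j$, the integral has absolute value at most $|4^i-4^j|^{-1}+(4^i+4^j)^{-1}$. This gives $|X_{ij}|\le(4/3+1+2)c_ic_j$. For $i=j$, we get $|X_{jj}+q^j(t-s)|\le(1/2+2)c_j^2$.

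Summing over $i$ and $j$ gives

$$|A(s,t)-V_n(t-s)|\le5\Big(\sum_jc_j\Big)^2.$$

Moreover,

$$\sum_jc_j\le\sqrt{2q^n\delta}\,\Big(\sum_{l\ge0}2^{-l}+\sum_{l\ge1}q^{l/2}2^{1-l}\Big)\le4.1\sqrt{2q^n\delta}.$$

The error is therefore at most $170q^n\delta$, and

$$31q^n\le\frac{A(s,t)}{t-s}\le371q^n.$$

In particular, $|A(s,t)|\le371(q/4)^n\le371$.

Take $s_i=(2i-1)4^{-J}$ and $t_i=2i\cdot4^{-J}$ for $1\le i\le4^J/2$. The matrix with entries $A(s_i,t_j)/371$ is a $\frac{31}{371}(q/4)^J$-staircase. Letting $J\to\infty$ gives $\beta_3\ge\log4/\log(4/q)$.

**Large rank.** We begin with a sampling argument that is standard in the study of approximate rank; see [1]. Let $Q\ge2$. For integers $|k|<Q$,

$$\operatorname{sgn}(k)=\sum_{0<l<Q,\ l\text{ odd}}\frac2Q\cot\Big(\frac{\pi l}{2Q}\Big)\sin\Big(\frac{\pi lk}Q\Big).$$

The coefficients are positive and have sum $O(\log Q)$. Sample $L=O(\log^3Q)$ terms in proportion to their coefficients. Hoeffding's inequality and a union bound give a linear combination $\varphi$ of $L$ sines with $|\varphi(k)-\operatorname{sgn}(k)|\le1/2$ for all $|k|<Q$. The kernel $G(x,y):=\varphi(y-x)$ on $[Q]^2$ has rank at most $2L$, has zero diagonal, and satisfies $|G|\le3/2$.

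Let $\rho=1/30$. For words $x,y\in[Q]^J$, with positions $0,\dots,J-1$, define

$$A(x,y):=\sum_{i,j}\rho^{i+j}G(x_i,y_j)-\sum_{i<j}\rho^{i+j}G(y_i,y_j)-\sum_{i>j}\rho^{i+j}G(x_i,x_j).$$

The first sum has rank at most $2L$, and each of the other two depends on only one word. So $A$ has rank at most $2L+2$.

Suppose that $x$ and $y$ first differ at position $n$. The total contribution of each pair $(i,j)$ with $\min\{i,j\}<n$ is zero. Consequently,

$$|A(x,y)-\rho^{2n}G(x_n,y_n)|\le3\rho^{2n}\big((1-\rho)^{-2}-1\big)\le\rho^{2n}/4.$$

Thus $A(x,y)$ has the sign of $y_n-x_n$, and $\rho^{2J}/4\le|A(x,y)|\le2$.

List the words in lexicographic order. Use the odd-numbered words as rows and the even-numbered words as columns. Then $A/2$ gives a $\rho^{2J}/8$-staircase of order $\lfloor Q^J/2\rfloor$. Hence $\beta_{2L+2}\ge\log Q/\log900$, and so $\beta_d=\Omega(d^{1/3})$. □

### A.3. A Small Polyhedral Approximation of the Square

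We recall the sawtooth construction [19, 4] used in Section 6.2. For $g_0\in[0,1]$, consider the LP

$$\min\Big\{g_0-\sum_{i=1}^l4^{-i}g_i\ \Big|\ 0\le g_i\le\min\{2g_{i-1},\,2-2g_{i-1}\},\ i\in[l]\Big\}.$$

Put $\chi(g):=g(1-g)$. The constraints imply

$$\chi(g_{i-1})\ge\chi(g_i/2)=\frac{g_i+\chi(g_i)}4,$$

with equality when $g_i$ is at its upper bound. Iterating shows that the optimal value lies in $[g_0^2,\ g_0^2+4^{-l-1}]$. Subtracting $4^{-l-1}$ and rescaling the interval gives the required underestimator, with $l=O(\log(1/\epsilon))$.
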